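# On the Krasnosel'skii–Krein law for the gradient method in the l1-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the error of the gradient method in the l1-norm (Gauss–Southwell relaxation) at the first moment when the residual is small, the starting point being random. Near almost every matrix of corank one, this error is asymptotically at least half of the largest possible one, and the constant 1/2 is sharp. For generic small steps we describe all the exceptional matrices. We also construct sparse systems with unit diagonal on which, with probability exponentially close to one, both the error and the number of iterations are bounded independently of the condition number.

**Keywords:** l1-norm, Gauss–Southwell rule, stopping criterion, random starting point, sparsity.

## 1. Introduction

In [1] the gradient method in the l1-norm was proposed for huge sparse systems $Ax=b$, with the answer judged by its residual. The appendix to [1] explains the weakness of this criterion through a theorem of Krasnosel'skii and Krein [2], there called Murphy's law. Start the simple iteration at a random point of a large ball and stop it once the residual is small. Then, with probability tending to one, the error is close to the largest one compatible with that residual.

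This theorem rests on linearity, whereas the method of [1] is nonlinear and even discontinuous. Does it obey the same law? We have not found this question in the literature. It turns out that the method usually obeys the law up to a factor of two, but can also escape it completely.

In Section 2 we consider matrices with one small eigenvalue. Suppose the limiting singular problem has no ties in the choice of the coordinate. Then the typical error is at least $1/2-o(1)$ of the worst one, and the typical number of iterations is within a factor $4+o(1)$ of the worst-case bound (Theorem 1).

In Section 3 we show that almost all singular problems have no ties. For all small step sizes outside a countable set, the law fails exactly when two rows of the limiting matrix coincide up to sign (Theorem 2).

In Section 4 we show that the failure can affect all but an exponentially small fraction of the starting points (Theorem 3). The matrices have unit diagonal, so each step is an exact minimization along a coordinate.

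The closest earlier results are the following. Nutini et al. [3] proved the worst-case rate $1-\mu_1/L$, where $\mu_1$ is the strong convexity constant in the l1-norm. This rate is at most $n$ times better than the standard rate for random coordinates. Steinerberger [4], following [5], obtained an analogue of [2] in expectation for the randomized Kaczmarz method, which is linear once the indices are drawn. The normalized residuals of the greedy method can move chaotically [6]. For gradient flows of homogeneous functionals, the limiting directions are nonlinear eigenvectors, not necessarily the slowest ones [7]. None of these results gives the typical error of the discrete greedy method.

Other coordinate rules, and random right-hand sides, are discussed in the Appendix.

## 2. Matrices with one small eigenvalue

Consider the problem

$$f(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle\to\min_{x\in\mathbb R^n},\qquad n\ge2, \tag{1}$$

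where $A$ is symmetric with eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. The method is

$$x^{k+1}=x^k-\frac1L\,\partial_{i_k}f(x^k)\,e_{i_k},\qquad i_k\in\arg\max_i|\partial_if(x^k)|. \tag{2}$$

Ties are resolved in favour of the smallest index. We allow any $L\ge\max_iA_{ii}$ and put

$$q=1-\frac{\max_iA_{ii}}{2L}\in[1/2,1).$$

The step used in [1] corresponds to $q=1/2$.

Write $g_k=\|\nabla f(x^k)\|_\infty$; this number sits at the top of the heap maintained in [1]. We stop at $N=\min\{k:g_k\le\varepsilon\}$. The largest error allowed by this test is $E(A)\varepsilon$, where

$$E(A)=\max\{\|x\|_2:\|Ax\|_\infty\le1\}.$$

The point $x^0$ is uniform in the Euclidean ball of radius $R\to\infty$ about the solution $x^*$. In the limit the centre of the ball is immaterial. By translation and homogeneity we may and do take

$$b=0,\qquad x^*=0,\qquad R=1,\qquad\varepsilon\to0.$$

From now on $A_0$ denotes a positive semidefinite matrix of rank $n-1$ with diagonal entries at most $L$. We say that **the law holds at $(A_0,L)$ with constant $c>0$** if the following is true for every $\eta>0$. For every positive definite $A$ sufficiently close to $A_0$ with $\max_iA_{ii}\le L$, and all sufficiently small $\varepsilon$ (depending on $A$),

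$$\mathbb P\{\|x^N\|_2\ge(c-\eta)E(A)\varepsilon\}\ge1-\eta .$$

In the rest of this section we rescale so that $L=1$. With $\|x\|_A^2=\langle Ax,x\rangle$, we then have

$$\|Ax\|_\infty\le\|x\|_A\le\|x\|_1,\qquad \|x^{k+1}\|_A^2\le\|x^k\|_A^2-2qg_k^2. \tag{3}$$

Let $w$ minimize $\|Aw\|_\infty$ subject to $\|w\|_A=1$, and let $\mu$ be the minimum. Decompose

$$x=tw+y,\qquad t=\langle Aw,x\rangle,\qquad\langle Aw,y\rangle=0.$$

Let $\nu$ be the minimum of $\|Ay\|_\infty/\|y\|_A$ over nonzero $y$ with $\langle Aw,y\rangle=0$. Then

$$\mu\|x\|_1\le\|x\|_A,\qquad\mu\|w\|_1=1,\qquad \frac{\lambda_2}{2n}\le\nu^2\le1. \tag{4}$$

Indeed, for $s=\operatorname{sign}x$ we have $\|x\|_1\le\|A^{-1}s\|_A\|x\|_A\le\|x\|_A/\mu$. On the other hand, $1=\langle Aw,w\rangle\le\mu\|w\|_1$. For the lower bound on $\nu$, take $y$ attaining $\nu$. The plane spanned by $w$ and $y$ contains a vector $x$ orthogonal to the first eigenvector, with $\|x\|_A=1$. For this vector, $\lambda_2/n\le\|Ax\|_\infty^2\le\mu^2+\nu^2\le2\nu^2$.

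In particular, $\mu^2$ equals the constant $\mu_1=\min\|x\|_A^2/\|x\|_1^2\le\lambda_1$ of [3].

**Lemma 1.** *Let $\theta_0:=12\mu/\nu\le1/10$. Suppose that some iterate satisfies*

$$t\ne0,\qquad\|y\|_A\le\frac{\nu}{8\mu}|t|. \tag{5}$$

*Then, for all sufficiently small $\varepsilon$,*

$$|t_N|\ge\frac{q}{1+2\theta_0}\cdot\frac\varepsilon\mu,\qquad N\ge\frac{q}{(1+2\theta_0)\mu^2}\ln\frac1\varepsilon-O(1),$$

*where $O(1)$ does not depend on $\varepsilon$.*

**Proof.** A plus sign marks values after one step. We first show that the trajectory enters the cone $\|y\|_A\le\theta_0|t|$ and stays there.

For $\theta\in[\theta_0,\nu/(8\mu)]$ put

$$\Phi=\|y\|_A^2-\theta^2t^2=\|x\|_A^2-(1+\theta^2)t^2 .$$

In this range $\mu\le\nu\theta/12$ and $\mu\theta^2\le\nu\theta/8$. Since $|t^+-t|\le\mu g$, inequality (3) gives

$$\Phi^+\le\Phi-g^2+2\mu(1+\theta^2)g|t|\le\Phi-g\left(g-\tfrac5{12}\nu\theta|t|\right). \tag{6}$$

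Suppose $\Phi\le0$. Then $g\le(\theta+\mu)|t|$, so

$$|t^+-t|\le\tfrac{13}{12}\mu\theta|t|\le|t|/4. \tag{7}$$

We also have $g\ge\nu\|y\|_A-\mu|t|$. If $\|y\|_A\ge\theta|t|/2$, then $g\ge\frac5{12}\nu\theta|t|$, and (6) gives $\Phi^+\le0$. Otherwise $\Phi\le-\frac34\theta^2t^2$, while the increment in (6) is at most $(5/24)^2\theta^2t^2$. Thus each cone $\Phi\le0$ is invariant, and $t$ never vanishes.

If $\|y\|_A=\theta|t|$, then $g\ge\frac{11}{12}\nu\theta|t|$ and $\Phi^+\le-\frac{11}{24}\nu^2\theta^2t^2$. By (7), the ratio $\|y\|_A^2/t^2$ is then multiplied by at most $1-\nu^2/4$. Hence, from some moment $k_0$ on,

$$\|y^k\|_A\le\theta_0|t_k|,\qquad|t_{k+1}-t_k|\le\theta_0|t_k|/100.$$

The second inequality uses (7) and $\mu\le1/120$.

Now take $l>k_0$ with $|t_{k_0}|\ge(1+\theta_0)|t_l|$. Let $k<l$ be the last moment at which $\tau:=|t_k|/|t_l|\ge1+\theta_0$. Then $\tau\le1+2\theta_0$. With sums over $k\le j<l$,

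$$(\tau-1)|t_l|\le\mu\sum g_j,$$

$$2q\sum g_j^2\le\left((1+\theta_0^2)\tau^2-1\right)t_l^2\le2(1+2\theta_0)(\tau-1)t_l^2 .$$

Therefore

$$q\sum g_j^2\le(1+2\theta_0)\,\mu|t_l|\sum g_j. \tag{8}$$

As $\varepsilon\to0$ we have $N\to\infty$ and $|t_N|\le\varepsilon/\mu\to0$, so we may take $l=N$. All the $g_j$ in (8) then exceed $\varepsilon$, which proves the first claim.

For any admissible $l$, (8) and the Cauchy–Schwarz inequality give

$$\ln\tau\le\frac{\mu\sum g_j}{|t_l|}\le\frac{(1+2\theta_0)\mu^2}{q}(l-k).$$

Cut the trajectory into such blocks, going backwards from $N$. The values of $\ln\tau$ add up to at least $\ln(|t_{k_0}|/|t_N|)-\theta_0$, and the second claim follows. ∎

The cone (5) is wide in the $A$-norm. However, a random starting point has $t=O(\mu)$, so it need not lie in this cone. The outcome is decided by the first iterations, during which $A$ can be compared with $A_0$.

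Call $(A_0,L)$ **tie-free** if, for almost every $x^0$, method (2) applied to $\frac12\langle A_0x,x\rangle$ has a unique maximizing index at every iteration with nonzero gradient.

**Theorem 1.** *If $(A_0,L)$ is tie-free, the law holds at $(A_0,L)$ with constant $q=1-\max_i(A_0)_{ii}/(2L)$. With the same quantifiers, with probability at least $1-\eta$,*

$$q-\eta\le\frac{\mu_1N}{L\ln(1/\varepsilon)}\le\frac1q+\eta .$$

**Proof.** Let $v$ span $\ker A_0$, with $\|v\|_1=1$. Let $A\to A_0$ and put $\sigma=Aw/\mu$. By (4),

$$\|\sigma\|_\infty=\|\mu w\|_1=\langle\sigma,\mu w\rangle=1,\qquad\|\mu w\|_A=\mu\le\|v\|_A\to0 .$$

After a choice of sign, $\mu w\to v$ and $\langle\sigma,v\rangle\to1$. Also $\nu$ stays bounded away from zero, so $\theta_0\to0$.

We have $t/\mu=\langle\sigma,x\rangle$ and $\|y\|_A\le\|x\|_A$. If $\|x-\tau v\|_1<\gamma|\tau|$, it follows that

$$|t|/\mu\ge(1-\gamma-o(1))|\tau|,\qquad\|y\|_A\le(\gamma+o(1))|\tau|.$$

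So for some fixed $\gamma>0$ and all $A$ near $A_0$, condition (5) holds on the open cone

$$U=\{x:\|x-\tau v\|_1<\gamma|\tau|\ \text{for some }\tau\}.$$

Now run the method with the matrix $A_0$. Since $\|A_0x\|_\infty^2\ge\lambda_2(A_0)\|x\|_{A_0}^2/n$, (3) shows that the steps decay geometrically. Hence the iterates converge to a point $\tau(x^0)v$. Clearly $\tau(x^0+sv)=\tau(x^0)+s$, so by Fubini's theorem $\tau(x^0)\ne0$ almost surely.

Thus almost every trajectory reaches $U$ after finitely many steps, none of which involves a tie. For $A$ close enough to $A_0$ the same indices are selected, and that trajectory reaches $U$ too. By dominated convergence, Lemma 1 applies with probability tending to one as $A\to A_0$.

It remains to pass from $t$ to the Euclidean norm. If $\|Ax\|_\infty\le\varepsilon$, then

$$|t|\le\varepsilon/\mu,\qquad\|y\|_A\le2\varepsilon/\nu. \tag{9}$$

The hyperplane $\sigma^\perp$ stays at a positive angle to $v$, so $\|y\|_2\le C\|y\|_A$ on it, uniformly in $A$. Therefore $\|x\|_2=|t|\,\|w\|_2+O(\varepsilon)$ and $E(A)=\|w\|_2/\mu+O(1)\to\infty$. Both lower bounds now follow from Lemma 1. The upper bound on $N$ follows from (3) and $g_k\ge\mu\|x^k\|_A$, as in [3]. ∎

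For the step of [1], the constant $1/2$ cannot be increased. Take $L=1$, $0.7\le a<1$ and

$$A=\begin{pmatrix}1&-a\\-a&a^2+\delta\end{pmatrix},\qquad\delta\to0 .$$

The limit is tie-free, since its gradients are proportional to $(1,-a)$. With probability tending to one, the first step is in the first coordinate. The gradient then evolves as

$$(0,g)\to\left(ag,(1-a^2-\delta)g\right)\to\left(0,(1-\delta)g\right).$$

For small $\varepsilon$ the method stops at the middle point, with $a|g|=(1+O(\delta))\varepsilon$. The error corresponding to a gradient $r$ is

$$A^{-1}r=\delta^{-1}(ar_1+r_2)(a,1)+(r_1,0).$$

So the ratio $\|x^N\|_2/(E(A)\varepsilon)$ tends to $1/(a(1+a))$, which is arbitrarily close to $1/2$.

## 3. Ties and twin variables

The simplest source of ties is a pair of equal rows. Let $B$ be a positive definite matrix of order $n-1$, and let $F(z)=\frac12\langle Bz,z\rangle$. Split one variable $z_*$ into two **twins**, $z_*=u_1+u_2$, and put $m=u_1-u_2$. In the resulting $n$ variables $x$ define

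$$f(x)=F(z)-\delta u_1u_2=F(z)-\tfrac\delta4z_*^2+\tfrac\delta4m^2. \tag{10}$$

For $0<\delta\le\lambda_{\min}(B)$ we have $f\ge F/2+\delta m^2/4$. The Hessian $A_\delta$ is therefore positive definite. Its diagonal entries are those of $B$. The difference of the two twin coordinate vectors is an eigenvector with eigenvalue $\delta$, so $E(A_\delta)\ge1/\delta$. The partial derivatives of $f$ differ from the corresponding ones of $F$ by at most $\delta\|x\|_2$.

**Lemma 2.** *Apply method (2) to the function (10).*

*(i) A step of length $\Delta$ in a twin variable gives $|m^+|=\big||m|-\Delta\big|$.*

*(ii) Any step of length $\Delta\le|z_*|/2$ preserves the inequality $|m|\le|z_*|$.*

*(iii) For every $K$ there are $C,\delta_0>0$, depending only on $B$ and $K$, such that $|m|\le K\|z\|_2$ and $\delta\le\delta_0$ imply $\|x\|_2\le C\|\nabla f(x)\|_\infty$.*

**Proof.** Let $r_1,r_2$ be the derivatives in $u_1,u_2$, so that $r_1-r_2=\delta m$. If $u_1$ is selected, then $|r_1|\ge|r_2|$, whence $r_1m\ge0$. The step replaces $m$ by $m-r_1/L$. The case of $u_2$ is symmetric, and (i) follows.

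For (ii), only twin steps matter. For them, $|m^+|\le\max\{|z_*|-\Delta,\Delta\}\le|z_*^+|$.

For (iii), use $\|x\|_2\le(1+K)\|z\|_2$ and $\|\nabla f\|_\infty\ge\|Bz\|_\infty-\delta\|x\|_2$. ∎

Thus the tiny force $\delta m$ only decides which twin moves, while the rest of the problem sets the length of the move. If the moves decay slowly enough, they drive $m$ to zero at their own rate. This is the classical greedy choice of signs in a series, familiar from expansions in a non-integer base [8].

**Theorem 2.**

*(a) Let $n\ge3$. Let $A_0$ be the Gram matrix of $a_1,\dots,a_n\in\mathbb R^{n-1}$, with arbitrary prescribed lengths in $(0,\sqrt L]$. For almost every choice of their directions, $(A_0,L)$ is tie-free.*

*(b) If no two rows of $A_0$ coincide up to sign, then $(A_0,L)$ is tie-free for all but countably many $L$.*

*(c) If two rows of $A_0$ coincide up to sign, then for all sufficiently large $L$ the law does not hold at $(A_0,L)$ with any constant $c>0$.*

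Part (a) includes the step of [1] and the case of a unit diagonal. Part (b) applies, for example, to the Laplacian of every connected graph with at least three vertices.

**Proof.** Write $A_0$ as the Gram matrix of vectors $a_i$ spanning $\mathbb R^{n-1}$, and put $\rho=\sum x_ia_i$. Then $(A_0x)_i=\langle a_i,\rho\rangle$. A step in coordinate $k$ multiplies $\rho$ by the symmetric matrix $T_k=I-a_ka_k^T/L$. Suppose that

$$T_{k_1}\cdots T_{k_l}(a_i\pm a_j)\ne0 \tag{11}$$

for all $i\ne j$, both signs, and all finite sequences of indices, including the empty one. Then ties occur only for $x^0$ in a countable union of hyperplanes. So it suffices to check (11).

(a) Each vector in (11) is an analytic function on a connected product of spheres. It is therefore enough to find one configuration where it is nonzero. Take unit vectors $p_1,p_2$ with $\langle p_1,p_2\rangle=-1/2$. Direct $a_i$ along $p_1$, and direct $\pm a_j$ and all the remaining vectors along $p_2$. With $h=\|a_i\|^2/L\in(0,1]$,

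$$T_i(\alpha p_1+\beta p_2)=\left((1-h)\alpha+h\beta/2\right)p_1+\beta p_2 .$$

The other $T_k$ act similarly on $\beta$. All these maps preserve the open cone $\alpha,\beta>0$, which contains $a_i\pm a_j$ and does not contain zero.

(b) Each vector in (11) is a polynomial in $1/L$ with constant term $a_i\pm a_j\ne0$.

(c) After changing the sign of a variable if necessary, the two rows are equal. Then $A_0$ is the limit as $\delta\to0$ of a family (10).

Choose a sign vector $s$ maximizing $\langle B^{-1}s,s\rangle$. Comparison with a single sign flip gives $s_i(B^{-1}s)_i\ge(B^{-1})_{ii}>0$. Changing the signs of the $z_i$, we may assume that $s=\mathbf 1$ and $d:=B^{-1}\mathbf 1>0$.

Write $z=td+\xi$ with $\langle\mathbf 1,\xi\rangle=0$. Since $\langle d,B\xi\rangle=0$ and $d>0$, compactness gives $\max_i(B\xi)_i\ge c_0\|\xi\|_B$ with $c_0>0$. Consider the cone

$$\mathcal C=\{x:\ t>0,\ \|\xi\|_B\le\theta t,\ |m|\le z_*\}.$$

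For small $\theta$ and $\delta$, the variable $z_*$ is of order $t$ on $\mathcal C$. All partial derivatives there have the form $t+(B\xi)_i+O(\delta t)$ and are positive. Hence the selected index satisfies $(B\xi)_i\ge c_0\|\xi\|_B-O(\delta t)$, and the step has length $\Delta=O(t/L)$. Moreover,

$$t^+=t-\Delta/\|d\|_1,\qquad\xi^+=\xi-\Delta\left(e_i-d/\|d\|_1\right).$$

The increment of $\|\xi\|_B^2-\theta^2t^2$ is therefore at most

$$-\Delta\left(2c_0\|\xi\|_B-C(\delta+L^{-1}+\theta^2)t\right),$$

with $C$ depending only on $B$.

Fix a small $\theta$, and then take $L$ large and $\delta$ small. If $\|\xi\|_B\ge\theta t/2$, the increment is negative. Otherwise the step is too short to violate $\|\xi\|_B\le\theta t$. Together with Lemma 2(ii), this shows that $\mathcal C$ is invariant.

The cone $\mathcal C$ has positive probability, independent of $\delta$. For $x^0\in\mathcal C$, Lemma 2(iii) gives $\|x^N\|_2=O(\varepsilon)$ uniformly in $\delta$, whereas $E(A_\delta)\ge1/\delta$. ∎

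## 4. A sparse problem on which the law fails for most starting points

Theorem 2(c) needs a small step and gives only a positive probability of failure. We now remove both restrictions. The idea is to make the method carry $z_*$ far from its optimal value in short steps. By Lemma 2(i), this excursion erases the initial value of $m$.

**Theorem 3.** *For every $n=2p+1\ge5$ there are $C_n,\delta_n>0$ and positive definite matrices $A_\delta$, $0<\delta\le\delta_n$, with the following properties. Each $A_\delta$ has unit diagonal, at most 19 nonzero entries in each row, and an eigenvalue $\delta$. For method (2) with $L=1$, with probability at least $1-40\sqrt n\cdot1.1^{-p}$,*

$$\|x^k\|_2\le C_ng_k\qquad\text{for all }k\ge0 .$$

*On this event $\|x^N\|_2\le C_n\varepsilon$ and $N\le C_n\ln(2/\varepsilon)$ for all $\varepsilon\le1$, although $E(A_\delta)\ge1/\delta$.*

**Proof.** *The construction.* Group $2p$ variables into pairs, $z=(\alpha_1,\beta_1,\dots,\alpha_p,\beta_p)$. Put $D_j=\alpha_j-\beta_j$ and $S_j=\alpha_j+\beta_j$, with $S_j=0$ for $j\le0$. Define

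$$\ell_j=S_j-\tfrac13(S_{j-1}+S_{j-2}+S_{j-3}+S_{j-4})\quad(2\le j\le p),\qquad\ell_{p+1}=S_p,$$

$$F(z)=\frac12\sum_{j=1}^p\gamma_jD_j^2+\frac12\sum_{j=2}^{p+1}\omega^{j-1}\ell_j^2 .$$

Here $\omega>0$ is small, and the numbers $\gamma_j=1-O(\omega)$ are chosen to make the diagonal of the Hessian equal to one. Split $z_*=\alpha_p$ as in (10), with $\delta\le\min\{\omega^p,\lambda_{\min}(B)\}$. A step in either twin counts as a step in pair $p$. Each row of $A_\delta$ meets at most nine pairs, so it has at most 19 nonzero entries.

Below, the constants $c,C$ and those in $O(\cdot)$ depend only on $n$.

The equations $\ell_2=\dots=\ell_p=0$ give $S_j=\varphi_jS_1$, where $\varphi_1,\dots,\varphi_4=1,\frac13,\frac49,\frac{16}{27}$. Since $1.1^{-1}+\dots+1.1^{-4}>3$, induction gives $\varphi_j\ge1.1^j/4$.

In particular, the $2p$ linear forms $D_j,\ell_j$ are a basis, and this basis does not depend on $\omega$. Expanding $\nabla F$ in it, we obtain at every point

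$$\max_j|D_j|+\max_j\omega^{j-1}|\ell_j|=O(g+\delta\|x\|_2). \tag{12}$$

By homogeneity we may normalize $\|x^0\|_2=1$. Assume that

$$|\alpha_1^0|,\ |\beta_1^0|\ge\kappa:=5/\varphi_p. \tag{13}$$

A coordinate of a random unit vector lies in $[-\kappa,\kappa]$ with probability at most $\kappa\sqrt n$. So (13) holds with the probability stated in the theorem.

For $j=1,\dots,p$, let $k_j$ be the first moment at which $g\le\omega^{j-1/2}$, and let $k_0=0$. Stage $j$ consists of the iterations $k_{j-1}\le k<k_j$, and may be empty.

*Stage 1.* The partial derivatives in pair $j$ are $\pm D_j+O(\omega)$. So a step in this pair moves one of $\alpha_j,\beta_j$ to within $O(\omega)$ of the other. After that the pair cannot be selected again while $g>\sqrt\omega$. A pair that is never selected has $D_j=O(\sqrt\omega)$. Initially $|\alpha_p|,|m|\le\sqrt2$ and $|D_p|\le\sqrt3$. Hence, at the moment $k_1$,

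$$|S_1|\ge2\kappa-O(\sqrt\omega),\qquad|\alpha_p|\le2,\qquad|m|\le2,\qquad x=O(1). \tag{14}$$

*Stage $j$, $2\le j\le p$.* Suppose that $x=O(1)$ at the start of the stage. We claim that:

- every step of the stage has length $O(\sqrt\omega)$;
- the steps outside pair $j$ have total length $O(\sqrt\omega)$;
- $x=O(1)$ throughout the stage.

By (12), $f=O(\omega^{j-1})$ at the start. Since $f$ decreases and $F\le2f$, throughout the stage

$$g\le\sqrt{2f}=O(\sqrt\omega),\qquad D_j=O(\sqrt\omega),\qquad\ell_j=O(1). \tag{15}$$

This gives the first claim. By Lemma 2(i), the bound $|m|\le2$ persists.

For the second claim, put

$$\Psi=\frac12\sum_{i\ne j}\gamma_iD_i^2+\frac12\sum_{2\le i<j}\omega^{i-1}\ell_i^2 .$$

This function does not depend on pair $j$.

As long as $x$ stays in a fixed bounded set, the terms containing $\ell_{j+1},\dots,\ell_{p+1}$ and $\delta$ contribute $O(\omega^j)=O(\sqrt\omega\,g)$ to the gradient. Averaging the two derivatives in pair $j$, with either twin for $\alpha_p$, gives

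$$\omega^{j-1}|\ell_j|\le\left(1+O(\sqrt\omega)\right)g.$$

Outside pair $j$ the coefficients of $\ell_j$ are at most $1/3$ in absolute value. So there the derivatives of $f$ and $\Psi$ differ by at most $2g/5$. The Hessian of $\Psi$ has diagonal entries at most one, and therefore a step outside pair $j$ gives

$$\Psi^+\le\Psi-\tfrac35g^2+\tfrac12g^2=\Psi-g^2/10.$$

We now use Łojasiewicz's standard argument for the length of a descent path. By (12), $\Psi=O(g^2/\omega^{j-2})$. So such a step lowers $\sqrt\Psi$ by at least $c\,\omega^{(j-2)/2}g$. At the start of the stage $\sqrt\Psi=O(\omega^{(j-1)/2})$. The total length of these steps is thus $O(\sqrt\omega)$.

Together with (15), this bounds $x$ in terms of the bound at the start of the stage. The size of the bounded set assumed above affects only how small $\omega$ must be. Induction on the iterations therefore proves the second and third claims.

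*The moment $k_p$.* Since the moment $k_1$, the first pair has moved by $O(\sqrt\omega)$. By (12), all the $D_j$ and $\ell_2,\dots,\ell_p$ are now $O(\sqrt\omega)$. Hence

$$|\alpha_p|=\tfrac12\varphi_p|S_1|+O(\sqrt\omega)\ge5-O(\sqrt\omega).$$

By (14), the twin steps made since $k_1$ have total length greater than $2\ge|m^{k_1}|$. Each has length $O(\sqrt\omega)$. By Lemma 2(i), $|m|$ decreases by the full length of each twin step until it is $O(\sqrt\omega)$, and then remains so. Thus $m^{k_p}=O(\sqrt\omega)$.

*The remaining iterations.* Put

$$F_0=F-\tfrac12\omega^pS_p^2,\qquad G=\sqrt{F_0/\omega^{p-1}}.$$

By (12), $G=O(\sqrt\omega)$ at the moment $k_p$. So $x^{k_p}$ lies in the cone

$$\mathcal K=\{x:\ G\le\omega^{1/4}|\alpha_p|,\ |m|\le|\alpha_p|\}.$$

We check that $\mathcal K$ is invariant.

On $\mathcal K$ we have $x=O(|\alpha_p|)$. So the derivatives of $f$ and $F_0$ differ by at most $\pi:=C\omega^p|\alpha_p|$. Consequently $g\le\sqrt{2F_0}+\pi\le|\alpha_p|/2$, and Lemma 2(ii) preserves the second inequality defining $\mathcal K$.

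For the first inequality, (12) gives $G=O((g+\pi)/\omega^{p-1})$. There are two cases.

- If $g\ge4\pi$, then $F_0^+\le F_0-g^2/4$. Hence $G-G^+\ge g^2/(8\omega^{p-1}G)\ge cg$, while $|\alpha_p|$ decreases by at most $g$.
- If $g<4\pi$, then $G^+\le G+g/\omega^{(p-1)/2}=O(\omega)|\alpha_p|$, while $|\alpha_p^+|\ge|\alpha_p|/2$.

In both cases $x^+\in\mathcal K$ when $\omega$ is small.

Now fix $\omega$. For $k\le k_p$ we have $|m|\le2$ and $\|z\|_2\ge\kappa/2$. For $k\ge k_p$ we have $|m|\le\|z\|_2$. Lemma 2(iii) therefore gives $\|x^k\|_2\le C_ng_k$ for all $k$ and all small $\delta$.

It follows that $\|x^k\|_A^2\le nC_n^2g_k^2$. By (3), the convergence is geometric at a rate independent of $\delta$. Enlarging $C_n$ gives the bound on $N$. ∎

The probability in Theorem 3 cannot be made equal to one. Indeed, the cone $U$ in the proof of Theorem 1 exists whether or not there are ties.

We have not tried to optimize $C_n$, and the theorem concerns exact arithmetic. Two questions remain open. The first is to describe all exceptional matrices for the particular step $L=\max_iA_{ii}$. The second is to find the right form of the law when several eigenvalues are small.

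### Appendix

We first compare Theorem 3 with rules that choose the indices independently of $x^0$, such as the cyclic and the uniformly random rule. For them $x^k=M_kx^0$, with a matrix $M_k$ independent of $x^0$.

Let $v$ be the difference of the twin coordinate vectors, so that $\|v\|_2^2=2$ and $\|v\|_{A_\delta}^2=2\delta$. Each step lowers $\|x\|_{A_\delta}^2$ by the square of its length. Hence $\|M_kv-v\|_2\le\sqrt{2\delta k}$, and $\|M_k\|\ge1/2$ for $k\le1/(4\delta)$. Projecting $x^0$ on the top right singular vector of $M_k$, we obtain for each such $k$

$$\mathbb P\left\{\|x^k\|_2\ge\frac{\|x^0\|_2}{20\sqrt n}\right\}\ge0.9 .$$

Thus these rules need at least order $1/\delta$ iterations for a reduction of the error that the greedy rule typically achieves in a number of iterations independent of $\delta$.

Finally, the source of the randomness matters. Suppose that the initial residual $r$, rather than the initial error, has a uniformly distributed direction. This is the case for a zero starting point and a Gaussian right-hand side. Take $L=1$. Then $t=\langle w,r\rangle$, and (4) and (9) give

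$$\|w\|_2\ge\frac1{\mu\sqrt n},\qquad\|y\|_A\le\frac{2\|r\|_2}{\nu}.$$

So (5) holds from the start, except with probability at most $16n\mu^2/\nu^2\le32n^2\lambda_1/\lambda_2$. In this model the conclusions of Theorem 1 hold at every $A_0$ of rank $n-1$, including those of Section 4.
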